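# RMR-Optimal Abortable Mutual Exclusion from Registers Against the Adaptive Adversary in the CC Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local-spin locks are compared by the number of remote memory references (RMRs) that a process incurs in one passage. For $N$ processes in the cache-coherent (CC) model, Pareek and Woelfel gave a randomized *abortable* lock with $O(\log N/\log\log N)$ expected RMRs. Their lock assumes atomic compare-and-swap and a weak adversary. They asked whether a sub-logarithmic bound is possible against a stronger adversary.

We remove both assumptions. We construct a starvation-free abortable lock for the CC model from $O(N)$ read-write registers, using unbounded sequence numbers. Against the adaptive adversary, which sees every coin flip immediately, a passage incurs $O(\log N/\log\log N)$ RMRs in expectation and $O(\log N)$ in the worst case. By a lower bound of Giakkoupis and Woelfel, the expected bound is optimal for this adversary, even with compare-and-swap and without aborts. Releasing the lock takes one write, and for any fixed $\varepsilon>0$ aborting can be made to take $O(\log^\varepsilon N)$ steps.

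## 1 Introduction

A lock lets asynchronous processes take turns using a shared resource [7]. A waiting process may spin for arbitrarily long, so the usual cost measure counts only the accesses that its cache cannot serve. These are the *remote memory references* (RMRs). With reads, writes and compare-and-swap (CAS), the best deterministic locks for $N$ processes incur $\Theta(\log N)$ RMRs per passage [22, 4].

Database and real-time systems also need to let a waiting process give up [21]. Locks that allow this are called *abortable*. For deterministic algorithms the feature is asymptotically free. Jayanti [14] gave an abortable lock with $O(\log N)$ RMRs, and Lee [17] obtained this bound from registers alone.

What randomization can achieve depends on the scheduler. A *weak* adversary learns the outcome of a coin flip only after the next shared memory step of the process that flipped it. An *adaptive* adversary learns it at once. Without aborts, the expected RMR complexity against the adaptive adversary is $\Theta(\log N/\log\log N)$. The algorithm is due to Hendler and Woelfel [13], and the lower bound to Giakkoupis and Woelfel [9]. Pareek and Woelfel [19] reached the same upper bound with aborts, but only against the weak adversary and with atomic CAS. They left the adaptive adversary as an open problem.

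Later sub-logarithmic abortable locks use either a restricted adversary or stronger primitives. Giakkoupis and Woelfel [10] obtained constant expected amortized cost from CAS, against an adversary weaker than the adaptive one. Alon and Morrison [2] and Katzan and Morrison [16] obtained deterministic $O(\log N/\log\log N)$ bounds with fetch-and-add. Jayanti and Jayanti [15] obtained constant amortized cost with fetch-and-store. Eghbali and Woelfel [8] pointed out that no RMR-efficient randomized abortable lock from registers was known. To our knowledge, $O(\log N)$ has remained the best bound against the adaptive adversary even with CAS, and the best bound from registers against any adversary.

There are two obstacles. The first is that, in the tree of [13], a process that frees a node causes RMRs for those waiting there. It compensates them with a lottery whose prize is the root. A process that aborts halfway up has no such prize to give. The lock of [19] detects waiting processes by guessing the value of a counter, and an adaptive adversary can defeat these guesses.

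The second obstacle is that the constant-RMR simulation of CAS from registers [11] is blocking, so a process cannot abort from inside it. This cannot be repaired at constant cost: deterministic abortable leader election from registers requires $\Omega(\log N/\log\log N)$ RMRs [8].

We overcome both by building on an observation from [19]: a process aborts only once in a passage, so it can afford one expensive action. We design components with few ports, in which aborting is much more expensive than passing through. We then connect them so that an abort involves only one expensive component.

**Abortable Mutual Exclusion.** A lock has methods `lock()` and `release()`. A process may receive an abort signal during `lock()`, and only then may the call fail. After a successful call the process is in its Critical Section until it calls `release()`. A *passage* is a failed call, or a successful call together with the Critical Section and release that follow.

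*Mutual exclusion* means that no two processes are in the Critical Section together. An execution is *fair* if no process stops in the middle of a passage or stays in the Critical Section forever. *Starvation freedom* means that every `lock()` call returns in every fair execution. The *abort time* is the maximum number of steps that a process takes between receiving the signal and returning from `lock()`.

### 1.1 Model

There are $N\ge 4$ asynchronous processes. A step is a read or write of an atomic register. We use the cache-coherent (CC) model. Every write is an RMR. A read is an RMR unless the reader has accessed the register before and no other process has written it since.

The adaptive adversary knows the whole past, including all coin flips. It decides who takes the next step, when passages begin, and when abort signals arrive. Our bounds on expected cost hold for each individual passage, conditioned on any history that precedes it.

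As in [19], registers may hold unbounded sequence numbers. Some of ours hold vectors of $O(\log^{1/3}N)$ such numbers. Logarithms are to base 2.

Our components are accessed through numbered *ports*, each used by one process at a time. A port's sequence counter is kept in a register of that port. In the code, `await` rereads registers until a condition holds, and conditions are evaluated from left to right.

### 1.2 Results

Section 2 gives the building blocks, and Sections 3 and 4 describe the lock. The proofs are in the appendices.

**Theorem 1.** *For every $N\ge4$ and $2\le a\le\log N$, there is a randomized abortable $N$-process lock for the CC model that uses $O(N)$ read-write registers (with unbounded sequence numbers) and has the following properties.*

1. *It satisfies mutual exclusion and starvation freedom for all outcomes of the coin flips.*
2. *Its abort time is $O(a)$, and `release()` is a single write.*
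3. *A passage incurs $O(\log N/\log a)$ RMRs in expectation against the adaptive adversary, and $O(\log N)$ RMRs in the worst case.*

Giakkoupis and Woelfel [9] proved the following for every deadlock-free randomized lock from registers and CAS objects in the CC model. An adaptive adversary can schedule one passage per process so that the expected total number of RMRs is $\Omega(N\log N/\log\log N)$. This applies to abortable locks, since the adversary need not send any signals. Taking $a=\max\{2,\log^\varepsilon N\}$ gives the following.

**Corollary 2.** *In the CC model, abortable mutual exclusion from registers, with or without CAS, has expected RMR complexity $\Theta(\log N/\log\log N)$ per passage against the adaptive adversary. For every fixed $0<\varepsilon\le1$, this bound is attained with abort time $O(\log^\varepsilon N)$.*

The upper bound is the new part. We make no optimality claim for the weak adversary or for $a=(\log N)^{o(1)}$.

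## 2 Building Blocks

**One-Time Leader Election.** We use the following result of Golab, Hendler and Woelfel as a black box.

**Lemma 3** ([12]). *There is a deterministic algorithm for $\Delta$ ports, using $\Delta^{O(1)}$ registers, in which each port may call `elect()` once. Each call incurs $O(1)$ RMRs in the CC model, and at most one call wins. If there is a caller and all callers keep taking steps, then all calls return and one of them wins.*

The RMR bound and the uniqueness of the winner also hold if callers stop, because every finite execution extends to one in which none stops.

**A Retry Lock.** A sequence of elections $E_0,E_1,\dots$ gives a lock in a standard way (see [8]). Register `Round` is initially 0. In each *iteration* of `lock()`, a process reads $r$ from `Round` and calls $E_r$.`elect()`. If it wins, it owns the lock. Otherwise it waits until `Round` $\ne r$ and starts another iteration. The owner releases the lock by writing $r+1$ to `Round`.

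This lock is not abortable. We nevertheless allow a process to *drop* a call, that is, to take no further steps in it. We also allow an owner never to release. In both cases the port is never used again on that instance.

**Lemma 4.** *The retry lock satisfies mutual exclusion. Each iteration incurs $O(1)$ RMRs, and a release writes `Round` during every iteration of a call except possibly the last. Suppose that an execution is fair, no call is dropped, and every owner releases. Then every call returns or there are infinitely many releases.*

**Gates.** A *gate* is a starvation-free abortable lock whose owner does not occupy a port. It has methods $\texttt{enter}_i()$ and `exit()`. Port $i$ is in use only during $\texttt{enter}_i()$, and `exit()` is a single write. Starvation freedom is required only when every owner eventually exits.

A two-port gate consists of Peterson's lock [20] followed by a bit `Taken`. All registers are initially 0, and $i\in\{0,1\}$.

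```
enter_i():  Flag[i] ← 1;  Last ← i
            await Flag[1−i] = 0 or Last ≠ i
            await Taken = 0
            Taken ← 1;  Flag[i] ← 0;  return true
            (on an abort signal while waiting: Flag[i] ← 0; return false)
exit():     Taken ← 0
```

**Lemma 5.** *This is a two-port gate with $O(1)$ RMRs per call and $O(1)$ abort time.*

## 3 The Tree Based Abortable Lock

Fix $\Delta\ge2$ and let $M=\Delta^\Delta$. We first build an $M$-port gate that costs $O(\Delta)$ expected RMRs to pass and $O(\Delta^2)$ steps to abort. The $N$-process lock is then a tree of such gates.

The gate is itself a tree of *node locks*. A node lock has $\Delta$ ports, a method `lock()`, and two release methods, `fast()` and `slow()`. A process *owns* it from the return of `lock()` until it invokes a release method. The port remains in use until that method returns.

A `lock()` call consists of loop *iterations*, and it reaches a *checkpoint* every $O(1)$ steps. At a checkpoint the caller may *abandon* the call by invoking `slow()`. Section 4 implements node locks with the following properties.

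**Lemma 6.** *There is a deterministic node lock for the CC model, using $\Delta^{O(1)}$ registers, such that:*

- *(a) It has at most one owner at any time. Method `fast()` takes $O(1)$ steps and `slow()` takes $O(\Delta)$ steps.*
- *(b) A `lock()` call that has begun $j$ iterations has incurred $O(1+j)$ RMRs. Moreover $j\le4k+9$, where $k$ is the number of `fast()` calls invoked since the call began.*
- *(c) Consider a fair execution in which every owner eventually invokes a release method and only finitely many `fast()` calls are invoked. Then every `lock()` call returns or is abandoned.*

The essential property is (b). Any number of aborts and slow releases by other processes cost a waiting process only $O(1)$ RMRs in total.

**High Level Description of the Gate.** The ports are the leaves of a complete $\Delta$-ary tree of height $\Delta$. Each inner node $u$ has a node lock $L[u]$. A process climbs from its leaf and keeps the node locks it captures. If it aborts, it uses `slow()` on all of them, and the waiting processes need no compensation.

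A successful process cannot afford this, so it uses `fast()`. As in [13], it first holds a *draw* at each node it owns. The draw selects a child, and the process waiting at that child is *invited* to skip the rest of the tree. Draws alternate between a random choice and a round-robin choice.

In Figure 1, $u_\ell$ is the ancestor of leaf $i$ at height $\ell$, and $c_\ell$ is the index of its child on the path to $i$. A call is identified by its *ticket* $x$. The ticket is *live* from G1 until it *ends* in G15 or G18.

```
shared: Taken = 0;  Seat[1..Δ], Live[1..M], all ⊥
        for each inner node u:  node lock L[u];  Turn[u] = 0;
                                Wait[u][1..Δ], Inv[u][1..Δ], all ⊥

enter_i():
G1   x ← (i, new sequence number);  Live[i] ← x
G2   for ℓ = 1 to Δ:
G3       Wait[u_ℓ][c_ℓ] ← x
G4       call L[u_ℓ].lock() on port c_ℓ;
           at each checkpoint, go to G5 if Inv[u_ℓ][c_ℓ] = x
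G5       if Inv[u_ℓ][c_ℓ] = x then { L[u_ℓ].slow();  ρ ← ℓ;  go to G7 }
G6   ρ ← Δ+1
G7   for m = ρ−1 down to 1:
G8       y ← Seat[m];  if y ≠ ⊥ then await Live[port of y] ≠ y
G9   await Taken = 0
G10  Taken ← 1
G11  for m = 1 to ρ−1:                                  // one draw per node
G12      t ← Turn[u_m];  Turn[u_m] ← (t+1) mod 2Δ
G13      c ← t/2+1 if t is even, otherwise uniform in {1,…,Δ}
G14      y ← Wait[u_m][c];  Seat[m] ← y;  Inv[u_m][c] ← y
G15  Live[i] ← ⊥
G16  for m = ρ−1 down to 1:  L[u_m].fast()
G17  return true

on an abort signal at a checkpoint in G4, or while waiting in G8 or G9:
G18  Live[i] ← ⊥
G19  call slow() on each node lock owned or being attempted, highest first
G20  return false

exit():  Taken ← 0
```
*Figure 1: The $M$-port gate.*

**Ordering the invited processes.** An invited process must hold draws at its own nodes. A queue of invited processes would fill with aborted entries that someone has to skip. Instead, each height $m$ has one *seat*, which becomes vacant when the ticket in `Seat[m]` ends.

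We call $\rho$ the *rank* of a process. A process of rank $\rho$ waits for seats $\rho-1,\dots,1$ to become vacant, in that order. It then refills them in the opposite order. Inviting a process that has aborted does no harm, because its ticket has ended. So the two sides never have to agree on whether an invitation was accepted.

**Lemma 7.** *Figure 1 is an $M$-port gate for the CC model with abort time $O(\Delta^2)$, using $M\Delta^{O(1)}$ registers. A call to `enter()` that begins $j$ node lock iterations incurs $O(\Delta+j)$ RMRs, plus $O(\Delta^2)$ if it fails. Always $j=O(\Delta^2)$. Against the adaptive adversary $\mathbf E[j]=O(\Delta)$, conditioned on any history preceding the call.*

**Lock capture protocol.** Let $\Delta=\max\{2,\lfloor a^{1/3}\rfloor\}$. Choose $\sigma=\Delta^{O(1)}$ so that the $M$-port gate uses at most $\sigma M$ registers. The lock has three parts:

- A tree $T$ has $b=\lceil\log\sigma\rceil$ bottom levels of two-port gates, followed by $H=\lceil\log N/\log M\rceil$ levels of $M$-port gates. The bottom levels serve only to save space.
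- A tree $T'$ has $\lceil\log N\rceil$ levels of two-port gates. It serves only to bound the worst case.
- A final two-port gate has the roots of $T$ and $T'$ as its children.

Each process has a private port at the bottom of each tree. Gates with no process below them are omitted.

A process climbs $T$ by lock coupling [5]: it enters the next gate and then exits the previous one. It also counts its node lock iterations. If the count exceeds $\log N$ after it has passed a gate of $T$, it exits that gate and climbs $T'$ from the bottom instead. The owner of the final gate is in the Critical Section.

If an `enter()` call fails, or the process sees an abort signal between two calls, then it exits the gate it owns, if any, and `lock()` fails.

**Lock release protocol.** The process exits the final gate.

## 4 The Epoch Based Node Lock

Figure 2 shows the node lock with infinitely many registers. Appendix B.2 reduces their number to $\Delta^{O(1)}$.

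Checkpoints lie before line 3, before each read of an `await`, and before each step of line 10. The iterations of a call are those of the loop in line 2 (*outer*) and those of the retry locks in line 10 (*inner*). The local variable $e$ keeps its value from `lock()` to the release method.

```
shared: Cur = 1;  Batch = (1, (⊥,…,⊥));  Req[1..Δ], Busy[1..Δ], all ⊥
        for each epoch e ≥ 0:  retry lock F_e;  Go_e[1..Δ], all ⊥;
            bits Ready_e, Open_e, Stop_e, Claim_e, Skip_e,
            all 0 except Ready_1 = Open_1 = 1

lock_i():
 1   s ← new sequence number;  Req[i] ← s
 2   repeat forever:
 3       e ← Cur
 4       await Ready_e = 1
 5       await Claim_{e−1} = 0
 6       if Skip_{e−1} = 1 then Open_e ← 1
 7       await Go_e[i] ≠ ⊥ or Open_e = 1
 8       if Go_e[i] = s and Stop_e = 0 and Open_e = 0 then return   // appointed
 9       await Open_e = 1
10       call F_e.lock() on port i;
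           before each of its steps read Cur, and drop the call if Cur ≠ e
11       if the call returned then
12           Claim_e ← 1
13           if Cur = e then return                                 // elected
14           Claim_e ← 0

fast_i():
15   if appointed then { Stop_e ← 1;  Req[i] ← ⊥;  Open_e ← 1;  return }
16   Req[i] ← ⊥
17   if Cur ≠ e then Skip_e ← 1
18   Claim_e ← 0;  F_e.release()

slow_i():
19   Req[i] ← ⊥
20   if elected, or lock() was abandoned in line 10, then
21       Busy[i] ← e
22       if Cur = e then
23           read Req[1..Δ] into B;  Batch ← (e+1, B)
24           Cur ← e+1
25       Busy[i] ← ⊥
26   if elected then Claim_e ← 0
27   f ← Cur
28   if Busy[j] = f−1 for some j then return
29   (g, B) ← Batch;  if g ≠ f then return
30   Ready_f ← 1
31   for j = 1 to Δ:
         if B[j] ≠ ⊥ and Req[j] = B[j] then { Go_f[j] ← B[j];  return }
32   Open_f ← 1
```
*Figure 2: The node lock.*

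**Epochs and elected owners.** While nobody calls `slow()`, processes compete in the retry lock $F_e$ of the current epoch $e$. A process that abandons its call inside $F_e$ may block that lock forever. It therefore *closes* the epoch by advancing `Cur`, and the other processes drop their calls. Bit $\texttt{Claim}_e$ protects an owner that was elected before the epoch closed.

**Batches and appointed owners.** A closing process collects the pending requests into a *batch*, much like the collect action of [19]. The next epoch serves this batch in port order before it *opens* its retry lock. A `slow()` call appoints the first remaining member without disturbing the others. A waiting process can be missing from the batches of only its first two epochs. After that, only a `fast()` call can make it lose its turn.

**Agreeing on the batch.** Several processes may close an epoch concurrently, and none of them may wait. Lines 21–28 follow the safe agreement pattern of Borowsky and Gafni [6]; the sieve of [1] advances a counter in a related way. The batch is used only after all its possible writers have finished. A process that still sees a writer just leaves, because that writer will run the same check later.

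**Fast releases.** A fast release has no time to look for the next member. An appointed owner dismisses the rest of its batch through $\texttt{Stop}_e$. An elected owner whose epoch has closed dismisses the next batch through $\texttt{Skip}_e$.

## 5 Conclusion

In the CC model, abortability does not change the asymptotic expected RMR complexity of mutual exclusion against the adaptive adversary, and CAS is not needed to achieve it.

Theorem 1 gives the optimal expected bound with abort time $\log^\varepsilon N$, but only $O(\log N)$ with constant abort time. We do not know whether this loss is necessary. We also leave open the distributed shared memory model, since our node lock has many processes spinning on the same register.

# Appendix

## A Proofs for the Building Blocks

*Proof of Lemma 4.* Election $E_r$ is accessed only after `Round` has become $r$. Only its unique winner advances `Round`, and it does so when it releases. This gives mutual exclusion. No port calls $E_r$ twice, because `Round` exceeds $r$ before that port begins another iteration.

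An iteration consists of one election and a wait that ends with the next write to `Round`. It therefore costs $O(1)$ RMRs. It is followed by another iteration only if `Round` changed during it.

For the last statement, suppose that $r$ is the final value of `Round` and some call never returns. That call finishes every earlier election it joined, and then joins $E_r$. So $E_r$ has a winner, which releases and advances `Round`. This is a contradiction. ∎

*Proof of Lemma 5.* Suppose that both ports are past the first wait and have not yet cleared their flags. The one that wrote `Last` second found the other flag set and `Last` unchanged, so it could not have passed. Hence only one process at a time tests and sets `Taken`, which gives mutual exclusion.

During the first wait of port $i$, the other port writes its flag at most twice before it writes `Last`, and that write ends the wait. The second wait ends with the next write to `Taken`. So a call incurs $O(1)$ RMRs. The abort time is clearly constant.

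The second wait terminates because owners exit. If port $i$ stayed in the first wait forever, then `Last` would remain $i$. The other port would finish its current call, if any, and never start another. Its flag would then remain 0, which ends the wait. ∎

## B The Epoch Based Node Lock

### B.1 Analysis and Proofs of Correctness

A *request* $(i,s)$ is *live* from line 1 until it *ends* with the next write of $\bot$ to `Req[i]`. Epoch $e$ is *closed* once $e+1$ has been written to `Cur`. The first component of `Batch` is its *tag*.

We use the following facts, which are immediate from the code:

- The bits `Ready`, `Open`, `Stop` and `Skip` are never cleared.
- $\texttt{Open}_e$ is set only after $\texttt{Ready}_e$.
- A process that executes lines 21–25 for epoch $e$ has passed lines 4–9 in that epoch.

**Claim B.1.**

- *(a) Once a process has passed line 28 with value $f$, no process takes a step in lines 23–24 with $e=f-1$.*
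- *(b) Every write to `Cur` leaves it unchanged or increases it by one.*
- *(c) All processes that reach line 30 with value $f$ hold the same vector, denoted $B_f$.*
- *(d) While `Cur` $=f$ and $\texttt{Open}_f=0$, the tag of `Batch` is $f$.*

*Proof.* Consider the first step that violates (a) or (b).

Suppose it violates (a) and is taken at port $j$. That port read $f-1$ in line 22. Since `Cur` has not decreased so far, this read preceded the other process's read of $f$ in line 27. So `Busy[j]` was $f-1$ throughout that process's line 28, a contradiction.

Suppose it violates (b) by writing $e+1$. The writer has read $e$ from `Cur`, so `Cur` must now be at least $e+2$. Then $\texttt{Ready}_{e+1}$ has been set in line 30. The step therefore also violates (a), which we have excluded.

By (a), a process that finds tag $f$ in line 29 reads the last value that `Batch` ever holds with this tag. This proves (c).

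Tag $g+1$ is written only after $\texttt{Ready}_1,\dots,\texttt{Ready}_g$ are set. So by (a), tags never decrease. Tag $f$ is present before `Cur` becomes $f$, and no larger tag is written before $\texttt{Open}_f$ is set. This proves (d). ∎

A port that drops or abandons a call to $F_e$, or keeps $F_e$ without releasing it, finds `Cur` $>e$ at all its later executions of line 3. So each $F_e$ is used as Section 2 requires.

The *members* of epoch $f$ are the requests $(j,B_f[j])$ with $B_f[j]\neq\bot$. Each was live when it was collected, so a mismatch in line 31 means that it has ended. It follows that:

- $\texttt{Go}_f[j]$ receives no value other than $B_f[j]$.
- $\texttt{Go}_f[j]$ is written only after all members at smaller ports have ended.
- Line 32 is executed for $f$ only after all members have ended.

The *tenure* of an owner elected in epoch $e$ lasts from its read in line 13 until it clears $\texttt{Claim}_e$. Its request ends during the tenure.

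**Claim B.2.**

- *(a) Until the tenure of an owner elected in $e$ ends, no process passes line 5 in an epoch larger than $e$.*
- *(b) $\texttt{Skip}_e$ does not change after a process has passed line 5 in epoch $e+1$.*
- *(c) After $e$ is closed, $\texttt{Claim}_e$ is written at most four times.*

*Proof.* Only the owner of $F_e$ writes $\texttt{Claim}_e$, so this bit is 1 throughout a tenure. The tenure begins before $e$ is closed. Hence nobody passes line 5 in epoch $e+1$ before the tenure ends, and that epoch cannot be closed either. This proves (a).

Part (b) follows because $\texttt{Skip}_e$ is written only during such a tenure.

A process that acquires $F_e$ after $e$ is closed fails the test in line 13 and never releases $F_e$. So at most two owners of $F_e$ write $\texttt{Claim}_e$ after the closing, each at most twice. This proves (c). ∎

**Claim B.3.** *Let $p$ be appointed in epoch $e$. From its last read in line 8 until its request ends, $\texttt{Open}_e=0$, and no other process appointed in $e$ has a live request.*

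*Proof.* Appointed requests are members of $e$. Of two such members, the one at the larger port is appointed only after the other has ended. This gives the second statement.

Process $p$ read $\texttt{Open}_e=0$. We check the three lines that could set this bit before $p$'s request ends.

- *Line 32* is not reached for $e$, since $p$'s request is a live member.
- *Line 6* does not set it. Process $p$ read $\texttt{Skip}_{e-1}=0$, so by Claim B.2(b) every process in epoch $e$ does.
- *Line 15* would have to be executed by another process $q$ appointed in $e$, necessarily at a smaller port. Then $q$ set $\texttt{Stop}_e$ before its request ended, and hence before $p$'s entry of $\texttt{Go}_e$ was written. So $p$ would have failed the test in line 8. ∎

**Lemma B.4.** *The node lock has at most one owner at any time.*

*Proof.* Let $p$ and $q$ be simultaneous owners, with epochs $e\le e'$.

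Suppose $p$ is appointed. By Claim B.3, nobody has passed line 9 in epoch $e$. So $e$ is not closed and has no elected owner. Then $q$ is also appointed in $e$, contrary to that claim.

So $p$ is elected, and $e'=e$ by Claim B.2(a). By symmetry $q$ is elected too. Both then own $F_e$, contrary to Lemma 4. ∎

**Lemma B.5.** *Part (b) of Lemma 6 holds.*

*Proof.* The waits in lines 4, 7 and 9 end once a register being read is written. The wait in line 5 costs $O(1)$ RMRs by Claim B.2(c). Once $\texttt{Ready}_e$ is set, every write to `Cur` has a value larger than $e$, by Claim B.1. So the reads of `Cur` in line 10 cost $O(1)$ RMRs per outer iteration. Together with Lemma 4, this shows that each iteration costs $O(1)$ RMRs.

Suppose that process $p$ has begun $m$ outer iterations. Their epochs $e_1<e_2<\cdots$ increase, and all but the last have been closed. Fix $3\le t<m$ and let $f=e_t$. Then $f\ge e_1+2$, and $\texttt{Open}_f$ has been set.

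The process that collected $B_f$ first read $f-1>e_1$ in line 22. It did so after $p$ executed line 1, so $p$'s request is a member of $f$. Hence $\texttt{Open}_f$ was not set in line 32. It was set in line 15 by an owner appointed in $f$, or in line 6 because an owner elected in $f-1$ set $\texttt{Skip}_{f-1}$.

In either case the cause is a `fast()` call by an owner whose epoch exceeds $e_1$. That call was invoked after $p$'s call began. Different values of $f$ give different calls, so $m\le k+3$.

Now consider the inner iterations of $p$ in one epoch $e$. Each but the last contains a release of $F_e$, which is part of a `fast()` call. All but the first of these calls are made by processes that acquired $F_e$ during $p$'s call, so they are counted in $k$. Summing over the epochs gives at most $k+2m$ inner iterations. Thus $j\le k+3m\le4k+9$. ∎

**Lemma B.6.** *Part (c) of Lemma 6 holds.*

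*Proof.* Every write of 1 to a `Claim` bit is eventually followed by a write of 0. By Claim B.2(c), nobody waits forever in line 5. A closed epoch has its `Ready` and `Open` bits set, and calls to its retry lock are dropped. So nobody stays forever in an outer iteration whose epoch is closed.

Suppose that $p$'s call runs forever. By Lemma B.5 it has a last outer iteration, say in epoch $e$. This epoch is never closed, so `Cur` equals $e$ from some point on.

**Case a: $p$ stays in line 10.** Nobody drops a call to $F_e$. Nobody abandons one either, since that would close $e$. Every process that acquires $F_e$ is elected, and it calls `fast()`, since `slow()` would close $e$. By Lemma 4 there are infinitely many `fast()` calls, a contradiction.

**Case b: $p$ stays in line 4, 7 or 9.** Then $\texttt{Open}_e$ is never set, and so $e\ge2$.

Call an execution of line 25 for epoch $e-1$ a *sign-off*. There is at least one sign-off, and each happens when `Cur` is already $e$. There is at most one per port. After the last sign-off, no entry of `Busy` ever equals $e-1$. By Claim B.1(d), every process that begins line 27 after the last sign-off reaches lines 30 and 31 with $f=e$.

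In particular, $\texttt{Ready}_e$ is set. So $p$ executes line 6, where it must read $\texttt{Skip}_{e-1}=0$. By Claim B.2(b), this bit is never set. Bit $\texttt{Stop}_e$ is never set either, since $\texttt{Open}_e$ would follow.

We show next that no request ends in a `fast()` call after `Cur` has become $e$. Consider the owner making such a call.

- It is not appointed in $e$, because $\texttt{Stop}_e$ is never set.
- It is not elected in $e$, because $\texttt{Open}_e$ is never set.
- It is not appointed in an earlier epoch. By Claim B.3, its request would have ended before that epoch was closed.
- It is not elected in an epoch before $e-1$. By Claim B.2(a), its request would have ended before $e-1$ was closed.
- It is not elected in $e-1$, because it would set $\texttt{Skip}_{e-1}$ in line 17.

There are finitely many sign-offs and endings of members of $e$. Take the last of these events. By the above, it belongs to a `slow()` call, and that call goes on to line 31 with $f=e$. By then, every member that ever ends has ended. The call does not reach line 32, so it writes $\texttt{Go}_e[j]$ for a member that never ends.

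The `lock()` call of that member therefore neither returns nor is abandoned. But it reaches epoch $e$ and passes lines 4–6. It passes line 7 by reading its own sequence number from $\texttt{Go}_e[j]$. It then returns in line 8, a contradiction. ∎

### B.2 Bounding the Number of Registers

We reuse memory with hazard pointers [18]. For the retry lock we use the incremental scan of Anderson and Moir [3].

A *page* is a block of registers large enough to hold one numbered instance, either an election or the variables of an epoch. A write for instance $g$ stores $g$ together with the value. A read for $g$ that does not find the number $g$ returns the register's initial value. So pages never need to be cleared. This simulation is exact, and adds no RMRs, provided that:

> (∗) If instances $g<g'$ use the same page, then all accesses for $g$ precede all accesses for $g'$.

**Pages for elections.** A retry lock has $2\Delta+1$ pages and an array `Use[1..Δ]`. Register `Round` also names the page of its round. After reading `Round`, port $i$ writes this page to `Use[i]` and rereads `Round`. If the round has changed, it starts the next iteration. Otherwise it has *validated* the page and joins the election.

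The release of round $r$ reads `Use[(r mod Δ)+1]`. For round $r+1$ it chooses a page that differs from the pages of the last $\Delta$ rounds and from the entries read in the last $\Delta$ releases, both including round $r$. These two lists are kept in `Round`, so a release still takes $O(1)$ steps.

Suppose round $r+1$ gets the page of an earlier round $g$. Then $g\le r-\Delta$. The last $\Delta$ releases therefore came after every validation for $g$. Together they read every entry of `Use` without finding this page. So every port had finished with $E_g$, and (∗) holds. Lemma 4 is unaffected, since a failed validation means that a release wrote `Round`.

**Pages for epochs.** The node lock has $2\Delta+4$ pages and an array `Pin[1..Δ]`. Let $\pi_e$ denote the page of epoch $e$, with $\pi_0,\pi_1,\pi_2$ fixed and distinct. We make three changes, and choose the initial values accordingly.

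1. `Cur` holds $(e,\pi_{e-1},\pi_e)$. When $\texttt{Ready}_e$ is set, it holds $\pi_{e+1}$.
2. In lines 3 and 27, port $i$ writes the two pages it has read to `Pin[i]` and validates them by rereading `Cur`. If `Cur` has changed, it starts the next iteration (line 3) or returns (line 27).
3. In line 23, the process also reads all entries of `Pin`. It chooses a page different from those it read and from $\pi_{e-1},\pi_e,\pi_{e+1}$, and stores this page in `Batch`. Line 30 copies the page from `Batch` to $\texttt{Ready}_f$.

By the proof of Claim B.1(c), all writes to $\texttt{Ready}_f$ name the same page. This defines $\pi_{f+1}$. Consequently, all processes that close an epoch write the same triple to `Cur`.

Every access for epoch $g$ is made under a pin that was validated while the current epoch was $g$ or $g+1$. Suppose $\pi_{e+2}=\pi_g$ with $g<e+2$. Then $g\le e-2$. So all those validations preceded the read in line 22 by the process that chose $\pi_{e+2}$. That process then found $\pi_g$ in no entry of `Pin`. Hence all accesses for $g$ were over, and (∗) holds.

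A failed validation in line 3 ends an iteration whose epoch is closed, which is all that Lemma B.5 needs. The early return in line 27 could affect only Lemma B.6. The calls considered there begin line 27 after `Cur` has reached its final value, so they do not return early.

Each epoch page has $\Delta^{O(1)}$ registers, and so does the whole node lock. The step bounds for `fast()` and `slow()` are clear from the code. Lemma 6 now follows from Lemmas B.4, B.5 and B.6.

## C The Tree Based Abortable Lock

### C.1 Analysis and Proofs of Correctness of the Gate

A process writes `Wait[u][c]` and uses port $c$ of $L[u]$ only while it owns the lock of child $c$ or, at height 1, uses that leaf. This holds because node locks are released from the top down. By induction on the height, the ports of every node lock are used legally, and Lemma 6 applies. Only the owner of $L[u]$ holds a draw at $u$.

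For $m\le\Delta$, a process is a *guest* of seat $m$ while `Seat[m]` contains its live ticket. It is a *host* of seat $m$ from the time it completes G8 for $m$ until it writes `Seat[m]` or its ticket ends. Guests and hosts *hold* the seat. A process holds seat $\Delta+1$ from G6 until its ticket ends.

**Claim C.1.** *Each seat has at most one holder at any time, and a guest remains a guest until its ticket ends.*

*Proof.* We use downward induction. A holder of seat $\Delta+1$ owns the root, so it is unique.

Let $m\le\Delta$, and let $p$ be executing G8 for $m$ or be a host of $m$. We show that $p$ holds seat $m+1$.

- If its rank exceeds $m+1$, then it is a host of $m+1$, because it waits for seats downward and writes them upward.
- If its rank is $m+1\le\Delta$, then it is a guest of $m+1$, because G14 writes `Seat` before `Inv`.
- If its rank is $m+1=\Delta+1$, this holds by definition.

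So at most one process at a time executes G8 for $m$ or hosts $m$, and only this process can write `Seat[m]`. It becomes a host only when `Seat[m]` contains no live ticket. Hence there is no guest while there is a host, and no live ticket is overwritten. ∎

A process executes G9 and G10 only while it holds seat 1. So only one process at a time tests and sets `Taken`, and the gate satisfies mutual exclusion.

**Claim C.2.** *Suppose that $q$ writes the live ticket $y$ of a process $p\ne q$ to `Inv[u][c]`, where $u$ has height $m$. Then $p$ does not climb above $u$ in this call, and it takes only $O(1)$ further steps in G4. If it keeps taking steps, then it obtains rank $m$ or aborts.*

*Proof.* Process $p$ has executed G3 at $u$. A process that passes G5 without an invitation owns $L[u]$ until its ticket ends. Since $q$ owns $L[u]$, process $p$ has not done so. So either $p$ has already seen an invitation at $u$ or an abort signal, or it has not yet left G4.

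While $p$ is in G4 or G5, `Wait[u][c]` remains $y$. Later owners can therefore write only $y$ to `Inv[u][c]`. So $p$ sees the invitation at its next checkpoint or in G5. ∎

**Lemma C.3.** *The gate is starvation-free.*

*Proof.* Consider a fair execution in which every owner of the gate exits.

We first show, by induction on $\rho$, that a process of rank $\rho$ returns. In G8 it waits for a ticket that was drawn at some height $m<\rho$. If the ticket belongs to the process that drew it, then it ends without further waiting. Otherwise, by Claim C.2, it has ended, or its process aborts or obtains rank $m$. By induction it ends in all cases.

In G9 the process holds seat 1, so nobody else can set `Taken`. The process that last set it returns without waiting and eventually exits. The remaining lines contain no waiting.

We now show, by downward induction on $\ell$, that nobody stays forever in G4 at height $\ell$. By the induction hypothesis, an owner of a node at height $\ell$ eventually obtains a rank or aborts. By the first part, it then releases the node.

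If $p$ stayed forever in G4 at such a node, then Lemma 6(c) would give infinitely many `fast()` calls there, and hence infinitely many draws. Any $2\Delta$ consecutive draws select every child. So $p$ would be invited, contrary to Claim C.2. ∎

**Lemma C.4.** *The number $j$ of node lock iterations in an `enter()` call satisfies $j=O(\Delta^2)$. Against the adaptive adversary, $\mathbf E[j]=O(\Delta)$, conditioned on any history preceding the call.*

*Proof.* Let $p$ be the caller. For each height $\ell$ that $p$ reaches, let $I_\ell$ be the interval from its write in G3 until it leaves G4. Consider the draws at $u_\ell$ whose choice in G13 is made during $I_\ell$. Such a draw is a *hit* if it chooses $c_\ell$. We *count* these draws up to and including the first hit. Let $d_\ell$ be the number of counted draws, and let $r_\ell$ be the number of random ones among them.

A process that holds a draw completes G14 before it gives up the node, even if it receives an abort signal. So after a hit, $p$ cannot acquire $L[u_\ell]$ without having been invited. By Claim C.2, $I_\ell$ is then its last interval, and it begins only $O(1)$ iterations after the invitation.

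Every `fast()` call is preceded by a draw in the same period of ownership. Among the calls invoked during $I_\ell$, at most one has its draw before $I_\ell$. No such call is invoked between a hit and the invitation that follows it. So at most $d_\ell+1$ `fast()` calls are invoked at $u_\ell$ during $I_\ell$ before $p$ is invited. By Lemma 6(b),
$$j=O\Big(\Delta+\sum_\ell d_\ell\Big).$$
The round-robin draws give $d_\ell\le2\Delta$, which proves the worst-case bound.

Since the two kinds of draws alternate, $d_\ell\le2r_\ell+1$. Whether a random draw is counted is determined before its coin is flipped. Given the entire past, it is a hit with probability $1/\Delta$. After a hit, no further draw is counted at any height. Therefore, for every adaptive adversary and every integer $t\ge0$,
$$\Pr\Big[\sum_\ell r_\ell>t\Big]\le(1-1/\Delta)^t .$$
So $\mathbf E[\sum_\ell r_\ell]\le\Delta$, and $\mathbf E[\sum_\ell d_\ell]\le3\Delta$. ∎

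**Lemma C.5.** *An `enter()` call incurs $O(\Delta+j)$ RMRs, plus $O(\Delta^2)$ if it fails. The abort time is $O(\Delta^2)$.*

*Proof.* The calls to `lock()` cost $O(\Delta+j)$ RMRs by Lemma 6(b). While $p$ is in G4 or G5, only the process that owned the node when $p$ executed G3 can write a value other than $x$ to $p$'s entry of `Inv`. So polling costs $O(1)$ RMRs per height.

Each wait in G8 or G9 ends with the next write to the register being read. The call to `slow()` in G5 happens at most once and takes $O(\Delta)$ steps. Lines G10–G17 take $O(\Delta)$ steps, and line G19 takes $O(\Delta^2)$.

After an abort signal, the process returns or reaches G18 within $O(\Delta)$ steps. ∎

The gate has fewer than $M$ inner nodes, each with $\Delta^{O(1)}$ registers. Lemma 7 follows from Claim C.1 and Lemmas C.3, C.4 and C.5.

### C.2 Analysis of the N-Process Lock

**Lemma C.6.** *The lock satisfies mutual exclusion and starvation freedom, and its abort time is $O(a)$.*

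*Proof.* Each port of a gate is either private or used only by the owner of the corresponding child gate. By upward induction, all gates are used legally. The final gate gives mutual exclusion.

In a fair execution, every owner of the final gate exits. An owner of any other gate exits at the latest after its call on the parent gate returns. By downward induction, every `enter()` call returns. A passage makes finitely many such calls, so `lock()` returns. None of this depends on the coin flips.

After an abort signal, a process completes at most one `enter()` call and $O(1)$ exits. This takes $O(\Delta^2)=O(a)$ steps. ∎

**Lemma C.7.** *A passage incurs $O(\log N/\log a)$ RMRs in expectation against the adaptive adversary, and $O(\log N)$ in the worst case. The lock uses $O(N)$ registers.*

*Proof.* Let $J$ be the total number of node lock iterations in the passage. By Lemma 7, $\mathbf E[J]=O(H\Delta)$. By the same lemma and the rule for switching trees, $J\le\log N+O(\Delta^2)$.

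At most one `enter()` call fails. Tree $T'$ costs $O(\log N)$ RMRs and is used only if $J>\log N$. So the passage incurs
$$O(b+H\Delta+J+\Delta^2)$$
RMRs. Here $b=O(\log\Delta)$, and $H\Delta\le\log N/\log\Delta+\Delta$ because $\log M=\Delta\log\Delta$. Also $\log\Delta=\Theta(\log a)$. Finally, since $a\le\log N$, we have $\Delta^2=O(\log^{2/3}N)=O(\log N/\log a)$. Both RMR bounds follow.

The two-port gates use $O(N)$ registers in total. The $h$-th level of $M$-port gates has $\lceil N/(2^bM^h)\rceil$ gates, each with at most $\sigma M\le2^bM$ registers. These levels therefore use at most $2N+H\sigma M$ registers. Since $\Delta=O(\log^{1/3}N)$, we have $H\sigma M=N^{o(1)}$. ∎

Theorem 1 follows from Lemmas C.6 and C.7.
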